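\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\sl #1}. }{\hfill$\Box$\par\medskip}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf On Combining Weights in Generalized Score Matching: Efficiency, Breakdown and Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized score matching needs a weight function, and one way to avoid choosing it is to combine many power weights by the two-step generalized method of moments. Kume and Walker observed that a few extra powers can ruin this estimator. We determine its behavior as a function of the number $m$ of weights, for densities proportional to $x^{\alpha-1}e^{-Q(x)}$ with $Q$ a polynomial of degree $q$. There are four regimes. The estimator attains the Cram\'er--Rao bound below the sharp threshold $m=\frac q2\binom{2q}{q}4^{-q}\log n$. Above it, the error is $n^{-r+o(1)}$ with an explicit $r<1/2$. After $r$ reaches zero, the error is an explicit multiple of $1/\log n$. Finally, beyond order $(\log n)^{3/2}(\log\log n)^{-1/2}$, the estimator collapses onto its first step. Collapse occurs for arbitrary real exponents by $m=(\log n)^2$. A linear taper of the weights restores efficiency up to a power of $n$, without using the normalizing constant.
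\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a sample from a density $f_\theta$, $\theta\in\mathbb R^p$, and let $s_\theta=(\log f_\theta)'$, where a prime denotes a derivative in $x$. Stein's method of moments, see \cite{Ebner}, estimates $\theta$ from the fact that $(\tau f_\theta)'/f_\theta$ has mean zero whenever $\tau f_\theta$ vanishes at the ends of the support. The normalizing constant cancels from these equations. Generalized score matching with a weight $w$, see \cite{Hyv} and \cite{Yu}, uses the $p$ functions
\begin{equation}\label{stein}
(w\,\nabla s_\theta\,f_\theta)'/f_\theta ,
\end{equation}
where $\nabla$ is the gradient in $\theta$. This identification is Lemma 3.2 of \cite{KW}.

Those authors compare two ways of handling $w$. One is to select a single power $x^\xi$ through a Box--Cox transformation. The other is to use many powers and combine their equations by the generalized method of moments (GMM) of \cite{Hansen}. In their gamma simulations, GMM did well with powers between 0 and 2, and badly once powers between 2 and 3 were added. They found no way to recognize the harmful weights in advance.

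The usual asymptotics cannot account for this. Every added equation is valid, so for a fixed set of weights it can only lower the asymptotic variance. We let the number $m$ of weights grow with $n$, and prove the following for exponential polynomial models on the half line.

\begin{description}
\item 1. GMM with consecutive powers is efficient below a sharp threshold $m=\kappa_q\log n$. The constant depends only on the degree $q$ of the model, so it is known before any data are seen.

\item 2. Above the threshold we find the exact exponent of the error. It falls continuously from $1/2$ to $0$. After that, the error multiplied by $\log n$ converges to an explicit nonzero vector. Iterating GMM to a fixed point does not recover the root-$n$ rate.

\item 3. With still more weights the root-$n$ rate returns, because the second step no longer moves the first. We find the exact order of $m$ at which this happens. We also show that irregularly spaced exponents cannot avoid it.

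\item 4. If every weight is multiplied by $(1-x/B)_+$, with $B$ close to a high sample quantile, then GMM is efficient for up to a power of $n$ weights.
\end{description}

The closest work on Stein estimators is that of \cite{Ebner}, who reach efficiency with parameter dependent test functions, and of \cite{NY}. The latter improve on score matching with a fixed number of additional test functions, and remark that the variance approaches the efficiency bound as more are added. Our results say how far this can be taken, with power weights, at a given sample size.

For GMM with a growing number of moments, \cite{KM} and \cite{DIN} give sufficient conditions for the usual limit law, and \cite{HP} treat many weak moments. The bias caused by estimating the weight matrix is studied by \cite{AS} and \cite{NS}. For least squares and control variates, \cite{CDL} and \cite{PS} use leverage conditions, which make the sample covariance matrix consistent. Our proofs of efficiency follow that pattern. Items 2 and 3 concern the range where this matrix is inconsistent, and we know of no counterpart to them in these papers. Our analytic tools come from the theory of weighted polynomials of \cite{MS} and \cite{ST}.

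Section 2 defines the estimator and states the theorems, and Section 3 specializes them to the gamma model. Section 4 collects facts about polynomials. Sections 5, 6 and 7 prove the results on efficiency, breakdown and collapse, and Section 8 is a discussion.

\section{GMM with power weights}

Fix an integer $q\ge1$ and a set $S\subset\{1,\ldots,q\}$ containing $q$. The model is
\begin{equation}\label{model}
f_\theta(x)\propto x^{\alpha-1}e^{-Q(x)},\quad x>0,\qquad Q(x)=\sum_{j\in S}\beta_jx^j,
\end{equation}
with $\theta=(\alpha,(\beta_j)_{j\in S})$ unknown, $\alpha>0$ and $\beta_q>0$. It includes the gamma and Nakagami models and the multimodal gamma type densities of \cite{Cobb}. In general its normalizing constant has no closed form.

From now on $\theta$ is the true value, with density $f$ and distribution function $F$, and $\vt$ is a generic value. Put
\[
D=x\frac{d}{dx},\qquad T(x)=(\log x,(-x^j)_{j\in S}),\qquad t=DT=(1,(-jx^j)_{j\in S}).
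\]
The likelihood score is $\ell=T-E\,T(X)$ and the Fisher information is $\I=E(\ell\ell^\top)$. We write $P_n$ for the sample average, $\langle g,h\rangle_n=P_n(gh)$ and $\|g\|_n^2=P_n(g^2)$. Define
\[
\A_\vt u=(xuf_\vt)'/f_\vt=Du+u\,\vt^\top t,\qquad \A=\A_\theta .
\]
Since $\nabla s_\vt=t/x$, the functions (\ref{stein}) are $\A_\vt(wt/x^2)$. We call the span of the components of $wt/x^2$, over all the weights used, the test space.

Unless stated otherwise, the weights are the $m$ consecutive powers
\begin{equation}\label{weights}
x^{2-a},\ x^{3-a},\ \ldots,\ x^{m+1-a}.
\end{equation}
Here $a\ge0$ is a fixed integer, and we assume $\alpha>2a$, so that the equations have finite variance. Let $U_k=\mathrm{span}\{x^{-a},x^{1-a},\ldots,x^k\}$. For $m\ge q$ the test space is $U_M$, with $M=m+q-1-a$.

Take a basis $(u_i)$ of the test space, which removes duplicated equations. Put $\lambda(x,\vt)=(\A_\vt u_i(x))_i$, $\bar\lambda(\vt)=P_n\lambda(\cdot,\vt)$ and $\Omega(\vt)=P_n\{\lambda(\cdot,\vt)\lambda(\cdot,\vt)^\top\}$. Let $\widehat\theta(\vt)$ minimize $\bar\lambda(\cdot)^\top\Omega(\vt)^{-1}\bar\lambda(\cdot)$ over $\mathbb R^p$. It does not depend on the basis. The two-step estimator is
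\[
\widehat\theta=\widehat\theta(\widetilde\theta),\qquad\mbox{where}\quad \widetilde\theta=\theta+O_P(n^{-1/2}).
\]
The first step $\widetilde\theta$ is otherwise arbitrary. It may be a single-weight estimator, the maximum likelihood estimator, or $\theta$ itself. We always assume $m\to\infty$ and $m\le n/(2q+1)$. By Descartes' rule of signs, $\Omega(\vt)$ is then almost surely invertible for every $\vt$ in the parameter space.

Let $\bar\Gamma$ have rows $P_n(u_it^\top)$, and put $\gamma=\bar\Gamma^\top\Omega(\vt)^{-1}\lambda(\cdot,\vt)$ and $J=P_n(\gamma\gamma^\top)=\bar\Gamma^\top\Omega(\vt)^{-1}\bar\Gamma$. As $\bar\lambda$ is affine,
\begin{equation}\label{step}
\widehat\theta(\vt)=\theta-J^{-1}\bar\Gamma^\top\Omega(\vt)^{-1}\bar\lambda(\theta)=\vt-J^{-1}P_n\gamma .
\end{equation}
The components of $\gamma$ lie in the image of the test space under $\A_\vt$, and are determined by
\begin{equation}\label{rep}
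\langle\gamma,\A_\vt u\rangle_n=P_n(ut)\quad\mbox{for every test function }u.
\end{equation}

Put $\chi_k=4^{-q}\binom{2q}{q+k}$ for $0\le k\le q$, and define
\begin{equation}\label{rate}
\kappa_q=\sum_{k=1}^qk\chi_k=\frac q2\binom{2q}q4^{-q},\qquad
r(\kappa)=\min_{s\ge0}\Big\{\frac{\chi_0}2+\sum_{k=1}^q\chi_ke^{ks}-\kappa s\Big\}.
\end{equation}
The function $r$ equals $1/2$ up to $\kappa_q$, and then decreases continuously and strictly to $-\infty$. Let $\bar\kappa_q$ be its zero. Let $e_q$ be the unit vector of the coordinate $\beta_q$, and write
\[
L=\log n,\qquad m^*=L^{3/2}/\sqrt{\log L}.
\]

\begin{theorem}\label{main}
For the weights (\ref{weights}) the following hold.
\begin{description}
\item (i) If $\limsup m/L<\kappa_q$, then
\begin{equation}\label{eff}
\widehat\theta=\theta+\I^{-1}P_n\ell+o_P(n^{-1/2}),
\end{equation}
so that $\sqrt n(\widehat\theta-\theta)$ converges in law to $N(0,\I^{-1})$.
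\item (ii) If $m/L\to\kappa\in(\kappa_q,\bar\kappa_q)$, then $|\widehat\theta-\theta|=n^{-r(\kappa)+o_P(1)}$, where $0<r(\kappa)<1/2$.
\item (iii) If $\liminf m/L>\bar\kappa_q$ and $m/m^*\to0$, then, in probability,
\[
(\log n)(\widehat\theta-\theta)\to\beta_q\,\frac{\I^{-1}e_q}{e_q^\top\I^{-1}e_q}.
\]
\item (iv) If $m/m^*\to\infty$, then $\widehat\theta-\widetilde\theta=o_P(n^{-s})$ for every $s>0$.
\end{description}
\end{theorem}

The last regime does not depend on the regular spacing of the powers.

\begin{theorem}\label{any}
Let the weights be $x^{\xi_1},\ldots,x^{\xi_m}$, with any distinct real exponents in $[0,n]$, which may depend on $n$. If $m\sqrt{\log L}/L^2\to\infty$, then $\widehat\theta-\widetilde\theta=o_P(n^{-s})$ for every $s>0$.
\end{theorem}

A small change of the weights removes the logarithmic barrier.

\begin{theorem}\label{taper}
Let $B$ be the largest integer power of $2$ not exceeding the $\lceil\sqrt n\rceil$th largest observation, and multiply each weight in (\ref{weights}) by $(1-x/B)_+$. There is a $c>0$, depending only on $\theta$, $q$ and $a$, such that (\ref{eff}) holds whenever $m\to\infty$ and $m\le n^c$.
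\end{theorem}

The idea behind the breakdown is as follows. The function $y=F/(xf)$ solves $\A y=1$. Stein's identity fails for it, because $xyf=F$ does not vanish at infinity. It is not a test function, but a sample only covers a range of length about $L^{1/q}$, and on that range polynomials of degree proportional to $L$ can imitate it. GMM then finds, among valid equations, one which resembles the false equation $1=0$. The exponent $r(\kappa)$ measures the error of the imitation. A tapered test function cannot imitate $y$, since it vanishes at $B$.

\section{Illustration: The gamma model}

Let $Y$ be gamma with shape $\nu>4$ and rate $\beta$, and use as weights the powers $0,1/q,2/q,\ldots,\xi_{\max}$ of $Y$. The variable $X=Y^{1/q}$ follows (\ref{model}) with $S=\{q\}$ and $\alpha=q\nu$. The power $k/q$ contributes the test functions $x^{k-2q}$ and $x^{k-q}$, and the change of variable multiplies $\A_\vt$ by $q$. So Theorem \ref{main} applies with $a=2q$ and $m=q\xi_{\max}+1$. The threshold for the largest power is
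\[
\xi_{\max}=\frac12\binom{2q}q4^{-q}\log n .
\]
The coefficient of $\log n$ is $0.25$ for spacing $1$, $0.1875$ for spacing $1/2$, and about $0.088$ for spacing $1/10$. Whether a power is harmful therefore depends on the sample size and on how many smaller powers accompany it.

For integer powers, (\ref{rate}) gives
\[
r(\kappa)=\tfrac14+\kappa-\kappa\log(4\kappa)\quad(\kappa\ge\tfrac14),\qquad \bar\kappa_1\approx0.898 .
\]
In regime (iii), for every spacing, both parameters are overestimated:
\[
\widehat\nu=\nu+\frac{1+o_P(1)}{\psi'(\nu)\log n},\qquad \widehat\beta=\beta+\frac{\beta+o_P(1)}{\log n},
\]
where $\psi'$ is the trigamma function. For $\nu=5$, the value used by \cite{KW}, $1/\psi'(\nu)\approx4.52$.

This gives an asymptotic answer to their comparison. A fixed Box--Cox weight with finite variance has an influence function which is a finite combination of powers. The efficient influence function involves a logarithm, so such an estimator is root-$n$ consistent but inefficient. GMM strictly improves on it in regime (i), and has a worse rate in regimes (ii) and (iii). Their experiment has $n=500$, an irregular grid and an identity-weighted first step, so we do not claim to predict its numerical results.

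\section{Weighted polynomials}

Throughout, $c$ and $C$ are positive constants which do not depend on $n$ and may change from line to line. Let $\|\cdot\|$ be the norm of $L^2(f)$. For $b\ge1$ put
\[
\|h\|_b^2=\int_0^bh^2f,\qquad [h]_b=\sup_{0<x\le b}x^ae^{-Q(x)/2}\{|h(x)|+|Dh(x)|\}.
\]
Since $\alpha>2a$, we have $\|h\|_b+\|Dh\|_b\le(2b)^C[h]_b$. Note also that $Q(x)\le Q(x')+C$ for $0\le x\le x'$.

\begin{lemma}\label{poly}
Let $k\ge1$, $b\ge1$ and $K=k+b$. The following hold with constants depending only on $\theta$, $q$ and $a$.
\begin{description}
\item (a) For $u\in U_k$, both $[u]_b$ and the absolute values of the coefficients of $x^{-a},\ldots,x^0$ in $u$ are at most $K^C\|u\|_b$.
\item (b) With the supremum over $u,v\in U_k$ such that $\|u\|_b,\|v\|_b\le1$,
\[
E\sup\Big|P_n(uv1_{x\le b})-\int_0^buvf\Big|\le K^C(e^{Q(b)}/n)^c .
\]
\end{description}
\end{lemma}

\begin{proof}
Let $P=x^au$, and split $[0,b]$ into intervals of length comparable to $b^{-q}$. On each, $Q$ varies by at most $C$, and Markov's polynomial inequality gives $\max|P'|\le K^C\max|P|$. So $|P|$ exceeds half its maximum on a subinterval of length at least $K^{-C}$. That subinterval has mass at least $K^{-C}$ under $x^{\alpha-2a-1}dx$. Hence $(|P|+|P'|)e^{-Q/2}\le K^C\|u\|_b$. Repeating Markov's inequality on the first interval bounds $P(0),\ldots,P^{(a)}(0)$. This proves (a).

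For (b), take a basis $(v_i)$ orthonormal for $\|\cdot\|_b$, and fix $s\in(1,2]$ with $2as<\alpha$. By (a), $|v_iv_j|\le K^Cx^{-2a}e^{Q}$ on $(0,b]$, so $E|v_iv_j1_{x\le b}|^s\le K^Ce^{(s-1)Q(b)}$. For independent centered variables, $E|\sum Z_i|^s\le2\sum E|Z_i|^s$, by \cite{vBE}. So each entry of the difference of the two Gram matrices has absolute mean at most $K^C(e^{Q(b)}/n)^{1-1/s}$. Now sum over the entries.
\end{proof}

For $z\in\mathbb C$ write $z=(\zeta+1)^2/(4\zeta)$ with $|\zeta|\ge1$, and define the continuous function
\[
G_\kappa(z)=\kappa\log|\zeta|+\frac{\chi_0}2+\mathrm{Re}\sum_{k=1}^q\chi_k\zeta^{-k}.
\]
The circle $|\zeta|=1$ corresponds to $[0,1]$. Since $z^q=\chi_0+\sum_{k=1}^q\chi_k(\zeta^k+\zeta^{-k})$, we have $G_\kappa(z)=z^q/2$ on $[0,1]$. For real $z\ge1$, with $\zeta=e^s$,
\begin{equation}\label{G}
\frac{z^q}2-G_\kappa(z)=\sum_{k=1}^q\chi_k\sinh(ks)-\kappa s,\qquad
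z^q-G_\kappa(z)=\frac{\chi_0}2+\sum_{k=1}^q\chi_ke^{ks}-\kappa s .
\end{equation}
Thus $r(\kappa)=\min_{z\ge1}\{z^q-G_\kappa(z)\}$. For $\kappa>\kappa_q$ the minimum is attained at a unique $z_*>1$.

Parts (a) and (c) of the next lemma are weighted forms of classical results of Bernstein and Walsh.

\begin{lemma}\label{pot}
Let $b\to\infty$ and $N=Q(b)$. In (a) and (b), let $u\in U_k$ with $k\le\kappa N+o(N)$ and $\|u\|_b\le e^{o(N)}$, and put $P=x^au$.
\begin{description}
\item (a) Uniformly in $z$, $\log|P(bz)|\le NG_\kappa(z)+o(N)(1+\log|\zeta|)$.
\item (b) Call the sequence $u$ saturated if $\log|P(bz_N)|\ge NG_\kappa(z_N)-o(N)$ at some points $z_N$ in a fixed compact subset of $\mathbb C\setminus[0,1]$. In that case $N^{-1}\log|u(bz)|\to z^q/2$ in Lebesgue measure on $[0,1]$.
\item (c) Let $\kappa\ge\kappa_q$. Then $G_\kappa(z)\ge G_\kappa(|z|)$. Further, fix $z_0>1$, and let $k\sim\kappa N$ and $b'\sim b$. If $H$ is entire and $|H(bz)|\le\Lambda e^{NG_\kappa(z)}$ on $|z|=z_0$, then some polynomial $P$ of degree less than $k$ satisfies
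\[
|H-P|+|H'-P'|\le\Lambda e^{Q/2+o(N)}\quad\mbox{on }[0,b'].
\]
The $o(N)$ term does not depend on $H$ or $\Lambda$.
\end{description}
\end{lemma}

\begin{proof}
We use $Q(bz)=Nz^q+o(N)(1+|z|^q)$. Choose $\kappa_N\to\kappa$ such that $\kappa_NN$ is an integer at least $k+a$, and put $\Psi=N^{-1}\log|P(bz)|-G_{\kappa_N}(z)$. Then $N\Psi$ is the logarithm of the modulus of a function of $\zeta$ analytic on $|\zeta|\ge1$, including infinity. So $\Psi$ is at most the Poisson integral of its boundary values. These are at most $o(1)$ by Lemma \ref{poly}(a), which gives (a). The Poisson kernels at the points $z_N$ are bounded away from zero. So $\Psi(z_N)\ge-o(1)$ forces $\Psi\to0$ in $L^1$ of the circle, which gives (b).

For (c), let $\mu$ be the image under $x=\cos^2(\omega/2)$ of the measure
\[
\pi^{-1}\Big\{\kappa-\sum_{j=1}^qj\chi_j\cos(j\omega)\Big\}d\omega,\qquad0\le\omega\le\pi .
\]
It has mass $\kappa$, and is positive because $\kappa\ge\kappa_q$. From the expansion
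\[
\log|z-x|=\log|\zeta/4|-2\,\mathrm{Re}\sum_{j\ge1}j^{-1}\zeta^{-j}\cos(j\omega)
\]
we see that $\int\log|z-x|\,d\mu(x)-G_\kappa(z)$ is constant. This implies $G_\kappa(z)\ge G_\kappa(|z|)$.

Let $W$ be a polynomial of degree $k$ whose zeros are equally spaced quantiles of $\mu$. With a suitable normalization, $N^{-1}\log|W|\to G_\kappa$ uniformly on $|z|=z_0$. Also $N^{-1}\log|W|\le G_\kappa+o(1)$ uniformly inside this circle, as follows by truncating the logarithm from below and using Dini's theorem. Let $P(bz)$ interpolate $H(bz)$ at the zeros of $W$. Hermite's formula
\[
H(bz)-P(bz)=\frac{W(z)}{2\pi i}\oint_{|v|=z_0}\frac{H(bv)\,dv}{W(v)(v-z)}
\]
bounds the error by $\Lambda e^{NG_\kappa(z)+o(N)}$ on $|z|\le(1+z_0)/2$. Cauchy's estimate on discs of radius $1/N$ gives the same bound for the derivative. Finally, $NG_\kappa(x/b)=Q(x)/2+o(N)$ on $[0,b']$.
\end{proof}

\section{Theoretical results: Efficiency}

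\begin{lemma}\label{hardy}
For $u\in U_k$, tapered or not, $E(ut)=-E(\ell\A u)$ and $\|ut\|\le C\|\A u\|$, with $C$ depending only on $f$. The functions $\A u$, with $u$ a polynomial, are dense among the mean zero functions in $L^2(f)$.
\end{lemma}

\begin{proof}
The identity is an integration by parts. With $g=\A u$, we have $xuf=\int_0^xgf=-\int_x^\infty gf$. Hardy's inequality in the variable $F(x)$ shows that $xuf/F$ and $xuf/(1-F)$ have norm at most $2\|g\|$. Since $|t|\min(F,1-F)/(xf)$ is bounded, $\|ut\|\le C\|g\|$.

Let $h\in L^2(f)$ be orthogonal to $\A x^k$ for all $k\ge0$. The functions $hxf$ and $h(xf)'$ are integrable against $e^{cx}$. Summing the exponential series gives $\int h\,(e^{zx}xf)'dx=0$ for small $|z|$, and hence, by analyticity, for all imaginary $z$. By uniqueness of Fourier transforms, $(hxf)'=h(xf)'$ as distributions. So $h$ is constant.
\end{proof}

\begin{lemma}\label{suff}
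Let a nonrandom test space, tapered or not, have dimension $K=o(\sqrt n)$ and a basis $(u_i)$ for which $(\A u_i)$ is orthonormal in $L^2(f)$. Suppose that the $L^2(f)$ distance from $\ell$ to the span of the $\A u_i$ tends to zero, and that $\Omega(\theta)=\mathrm{Id}+o_P(K^{-1/2})$ in operator norm. Then (\ref{eff}) holds.
\end{lemma}

\begin{proof}
Let $\Gamma=E\bar\Gamma$. By Lemma \ref{hardy}, $-\Gamma^\top\lambda(\cdot,\theta)$ is the projection of $\ell$ on the span of the $\A u_i$. So $\Gamma^\top\Gamma\to\I$ and $-\Gamma^\top\bar\lambda(\theta)=P_n\ell+o_P(n^{-1/2})$.

The same lemma gives $\|u_it\|\le C$. Hence $\bar\Gamma-\Gamma$ and $\{P_n|\lambda(\cdot,\widetilde\theta)-\lambda(\cdot,\theta)|^2\}^{1/2}$ are $O_P(\sqrt{K/n})=o_P(K^{-1/2})$, and so is $\Omega(\widetilde\theta)-\Omega(\theta)$. Therefore $\bar\Gamma^\top\Omega(\widetilde\theta)^{-1}=\Gamma^\top+o_P(K^{-1/2})$. Since $|\bar\lambda(\theta)|=O_P(\sqrt{K/n})$, the result follows from (\ref{step}).
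\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Choose $\kappa<\kappa_q$ and $\delta>0$ with $m\le\kappa(1-2\delta)L$ for large $n$. Define $b<b_1$ by $Q(b)=(1-2\delta)L$ and $Q(b_1)=(1-\delta)L$. The ratio $b_1/b$ has a limit greater than one. For $z\ge b_1/b$, (\ref{G}) gives
\[
z^q/2-G_\kappa(z)\ge(1-\kappa/\kappa_q)\sum_{k=1}^q\chi_k\sinh(ks)\ge cz^q .
\]
By Lemma \ref{pot}(a), $\int_{b_1}^\infty g^2f\le n^{-c}\|g\|^2$ for all $g\in U_{M+q}$. So, in the basis of Lemma \ref{suff}, the observations above $b_1$ contribute to $\Omega(\theta)$ a nonnegative definite matrix with expected trace $O(Ln^{-c})$. Lemma \ref{poly}(b) at $b_1$ handles the other observations, and gives $\Omega(\theta)=\mathrm{Id}+O_P(n^{-c})$. Now apply Lemmas \ref{hardy} and \ref{suff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{taper}]
The order statistic defining $B$ is $(1+o_P(1))\{L/(2\beta_q)\}^{1/q}$. With probability tending to one, $B$ is therefore one of two nonrandom numbers, each satisfying $B\to\infty$ and $Q(B)\le3L/4$. It suffices to treat such a nonrandom $B$.

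For a fixed polynomial $u$,
\[
\A\{(1-x/B)_+u\}=(1-x/B)_+\A u-(x/B)u1_{x<B}\to\A u\quad\mbox{in }L^2(f).
\]
With Lemma \ref{hardy}, this gives the distance condition of Lemma \ref{suff}. Every moment function is $1_{x<B}$ times an element of $U_{M+q+1}$. So Lemma \ref{poly}(b) gives $\Omega(\theta)=\mathrm{Id}+O_P\{(m+B)^Cn^{-c}\}$. The remaining conditions of Lemma \ref{suff} follow when $m$ is at most a small enough power of $n$.
\end{proof}

\section{Theoretical results: Breakdown}

In this section $m=o(m^*)$. For a large constant $A$, define $R<R^+$ by
\[
Q(R)=L-A\log L,\qquad Q(R^+)=L+A\log L .
\]
Then $\beta_qR^q\sim L$ and $R^+/R-1=O(\log L/L)$. Write $[h]=[h]_{R^+}$. Lemma \ref{pot} will be used with $b=R$, so that $N\sim L$.

Let $\Theta_n=\{\vt:|\vt-\theta|\le L/\sqrt n\}$, which contains $\widetilde\theta$ with probability tending to one. The statements below hold on events whose probability tends to one. On these events, the $o(1)$ terms are uniform in the sample, in $\vt\in\Theta_n$, and in the functions concerned. We include in the events the relations $|P_n\ell|\le L/\sqrt n$ and $P_n(\ell\ell^\top)=\I+o(1)$.

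\begin{lemma}\label{sample}
All observations are below $R^+$. For all $u\in U_{2m}$ and all continuously differentiable $h$,
\begin{gather}
\|h\|_n+\|Dh\|_n\le L^C[h],\qquad [u]\le n^{o(1)}\|u\|_R,\qquad\|u\|_R\le2\|u\|_n,\label{norms}\\
\Big|P_n(h\sigma)-\int_0^{R^+}h\sigma f_\vt\Big|\le n^{-1/2+o(1)}[h],\qquad\sigma(x)=1\mbox{ or }\log x.\label{lin}
\end{gather}
\end{lemma}

\begin{proof}
For large $A$, $n\{1-F(R^+)\}\to0$. The first bound in (\ref{norms}) holds because $P_n(x^{-2a}e^Q1_{x\le R^+})$ has mean at most $L^C$. The third is Lemma \ref{poly}(b) at $b=R$, with $A$ large.

For the second, Lemma \ref{poly}(a) covers $(0,R]$. It also bounds the polynomials $x^au$ and $x^aDu$ there by $L^C\sqrt n\|u\|_R$. By the extremal property of Chebyshev polynomials, on $[R,R^+]$ they exceed this bound by a factor of at most $\exp\{Cm\sqrt{\log L/L}\}=n^{o(1)}$. On that interval $e^{Q/2}=n^{1/2+o(1)}$.

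Let $F_n$ be the empirical distribution function. At $\vt=\theta$ the difference in (\ref{lin}) equals
\[
(h\sigma)(R^+)\,(F_n-F)(R^+)-\int_0^{R^+}(h\sigma)'(F_n-F)\,dx .
\]
We have $|h\sigma|+x|(h\sigma)'|\le[h]x^{-a}(2+|\log x|)e^{Q/2}$, and
\[
E|F_n-F|\le\{F(1-F)/n\}^{1/2}\le Cn^{-1/2}x^{\alpha/2}e^{-Q/2}.
\]
So the difference is at most $[h]$ times a random variable which does not depend on $h$ and has mean at most $L^Cn^{-1/2}$. To replace $f$ by $f_\vt$, use the Cauchy--Schwarz inequality and $\int(f_\vt-f)^2/f=O(|\vt-\theta|^2)$, which holds at interior points of an exponential family.
\end{proof}

Let $\Pi$ be the least squares projection, for $\langle\cdot,\cdot\rangle_n$, onto $V=\A_\vt U_M\subset U_{M+q}$. Approximating $\ell$ by a fixed $\A u$ as in Lemma \ref{hardy}, and using the law of large numbers, we get
\begin{equation}\label{dense}
\|\ell-\Pi\ell\|_n=o(1).
\end{equation}
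With $\alpha_\vt$ and $Q_\vt$ denoting $\alpha$ and $Q$ at $\vt$, define
\begin{equation}\label{y}
y(x)=\frac{F_\vt(x)}{xf_\vt(x)}=\int_0^1v^{\alpha_\vt-1}e^{Q_\vt(x)-Q_\vt(vx)}\,dv .
\end{equation}
This is an entire function, and $\A_\vt y=1$. In classical GMM theory $\gamma$ is close to $-\Pi\ell$. The next lemma identifies the extra term produced by the end of the sample.

\begin{lemma}\label{expand}
Let $d=P_n(yt)$. Then $d=-(L/\beta_q)\{e_q+o(1)\}$ and
\begin{equation}\label{gamma}
\|\gamma-(d\,\Pi1-\Pi\ell)\|_n\le n^{-1/2+o(1)}.
\end{equation}
Moreover, for $u\in U_M$ and $g=\A_\vt u$,
\begin{equation}\label{ut}
\|ut\|_n\le n^{o(1)}(\|g\|_n+\sqrt n\,|P_ng|).
\end{equation}
\end{lemma}

\begin{proof}
First take $\vt=\theta$, so that $yt=T'F/f$. The contribution to $d_j$ of the observations below $R$ has mean $\int_0^RT_j'F\sim T_j(R)$. Its variance is at most $n^{-1}\int_0^R(T_j'F)^2/f$, which tends to zero for large $A$. The contribution of $(R,R^+]$ has absolute mean at most $|T_j(R^+)-T_j(R)|=O(\log L)$. Since $T(R)/L\to-e_q/\beta_q$, the claim about $d$ holds at $\theta$.

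For $x\le R^+$, replacing $\theta$ by $\vt$ multiplies the integrand in (\ref{y}) by $1+o(1)$ when $v\ge1/n$. The range $v<1/n$ contributes $O(n^{-\alpha/2}e^{Q(x)})$, whereas $y(x)\ge L^{-C}e^{Q(x)}$. So $y$ changes by a factor $1+o(1)$. Each component of $t$ has constant sign, so the same is true of each $d_j$.

Now let $\|g\|_n=1$, so that $[g]\le n^{o(1)}$. Put $\bar g=\int_0^{R^+}gf_\vt/F_\vt(R^+)$ and $u_0=u-\bar gy$. By (\ref{lin}), $\bar g=P_ng+O(n^{-1/2+o(1)})$. Also
\[
xu_0f_\vt=\int_0^x(g-\bar g)f_\vt=-\int_x^{R^+}(g-\bar g)f_\vt .
\]
Using the first integral for $x\le1$ and the second for $x>1$ gives $|u_0|\le n^{o(1)}x^{-a}e^{Q/2}$. As $Du_0=g-\bar g-u_0\vt^\top t$, it follows that $[u_0t]\le n^{o(1)}$. Apply (\ref{lin}), integrate by parts, and apply (\ref{lin}) again. With $\approx$ denoting equality up to $O(n^{-1/2+o(1)})$,
\[
P_n(u_0t)\approx\int_0^{R^+}xu_0f_\vt\,\ell'\,dx=-\int_0^{R^+}(g-\bar g)\ell f_\vt\approx-\langle g,\ell\rangle_n .
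\]
Hence $P_n(ut)\approx d\,P_ng-\langle g,\ell\rangle_n$ for all unit $g\in V$. By (\ref{rep}), this is (\ref{gamma}). Finally, $\|u_0t\|_n\le n^{o(1)}$ and $\|yt\|_n\le\sqrt n\,P_n|yt|=O(\sqrt nL)$, which gives (\ref{ut}).
\end{proof}

\begin{lemma}\label{one}
In case (ii) of Theorem \ref{main}, $\|\Pi1\|_n=n^{-r(\kappa)+o(1)}$. In case (iii), $\|1-\Pi1\|_n\le n^{-c}$.
\end{lemma}

\begin{proof}
In case (iii), fix $\kappa$ strictly between $\bar\kappa_q$ and $\liminf m/L$. In both cases write $r=r(\kappa)$. On the circle $|z|=z_*$, (\ref{y}) and $G_\kappa(z)\ge G_\kappa(z_*)$ give
\[
|y(Rz)|\le n^{z_*^q+o(1)}\le n^{r+G_\kappa(z)+o(1)}.
\]
By Lemma \ref{pot}(c), there is a polynomial $P\in U_M$ with $[y-P]\le n^{r+o(1)}$. Then $g=\A_\vt P\in V$ satisfies $\|1-g\|_n\le n^{r+o(1)}$, by (\ref{norms}). This settles case (iii), where $r<0$.

In case (ii), $0<r<1/2$ and $\|g\|_n\le n^{r+o(1)}$. Moreover,
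\[
\int_0^{R^+}gf_\vt=R^+P(R^+)f_\vt(R^+)=F_\vt(R^+)+O(n^{r-1/2+o(1)})\to1 .
\]
So $P_ng\to1$ by (\ref{norms}) and (\ref{lin}). Since $\|\Pi1\|_n=\sup_{g\in V}P_ng/\|g\|_n$, this is the lower bound.

For the upper bound take any $g\in V$ with $\|g\|_n=1$. As $\int_0^\infty gf_\vt=0$,
\begin{equation}\label{tail}
P_ng=-\int_{R^+}^\infty gf_\vt+O(n^{-1/2+o(1)}).
\end{equation}
By Lemma \ref{pot}(a), $|gf_\vt|(Rz)\le n^{G_\kappa(z)-z^q+o(1)z^q}$ for $z\ge1$. By (\ref{G}), the integral is at most $n^{-r+o(1)}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
By (\ref{dense}), (\ref{gamma}) and Lemma \ref{one}, $\|\gamma-(d-\ell)\|_n=o(1)$. So $\bar\gamma=P_n\gamma$ equals $d+o(1)$, and the sample covariance matrix $J_0=J-\bar\gamma\bar\gamma^\top$ of $\gamma$ tends to $\I$. By (\ref{step}) and the Sherman--Morrison formula,
\[
\widehat\theta(\vt)-\vt=-\frac{J_0^{-1}\bar\gamma}{1+\bar\gamma^\top J_0^{-1}\bar\gamma}.
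\]
Substitute $\bar\gamma=-(L/\beta_q)\{e_q+o(1)\}$, and note that $L|\vt-\theta|\to0$.
\end{proof}

In case (ii), the leading term of the error will be $\langle\Pi1,\ell\rangle_n$. This is a sum of oscillating terms, and the difficulty is to exclude cancellation. We first find the pointwise size of the two fitted functions. Let $\ell_0=\log x-E\log X$ be the first component of $\ell$.

\begin{lemma}\label{sat}
In case (ii), with $\vt=\theta$ and $r=r(\kappa)$, we have, in Lebesgue measure for $z\in[0,1]$,
\[
L^{-1}\log|(\Pi1)(Rz)|\to z^q/2-r,\qquad L^{-1}\log|(\Pi\ell_0)(Rz)|\to z^q/2 .
\]
\end{lemma}

\begin{proof}
We add to our events the bound $n^{-c}$ for the supremum in Lemma \ref{poly}(b), with $b=R/2$ and $k=2m$. Take any sequence of samples from these events. By Lemmas \ref{pot}(b) and \ref{one}, it suffices to show that $g_1=\Pi1/\|\Pi1\|_n$ and $g_2=\Pi\ell_0$ are saturated. Both have bounded norm $\|\cdot\|_R$.

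We have $P_ng_1=n^{-r+o(1)}$. Fix a compact neighborhood of $z_*$ in $(1,\infty)$. The part of the integral (\ref{tail}) with $x/R$ outside it is $O(n^{-r-c})$. So at some $z$ inside it,
\[
|g_1(Rz)|\ge n^{z^q-r-o(1)}\ge n^{G_\kappa(z)-o(1)},
\]
and $g_1$ is saturated.

Suppose that $g_2$ is not. Then, along a subsequence, $|(Rz)^ag_2(Rz)|\le n^{G_\kappa(z)-3\delta}$ on $|z|=2$, for some $\delta>0$. Choose $\kappa'\in(\kappa_q,\kappa)$ with $G_\kappa-G_{\kappa'}\le\delta$ on this circle. Lemma \ref{pot}(c), applied to $H=x^ag_2$, gives $g_3\in U_{\lfloor\kappa'L\rfloor}$ with $[g_2-g_3]\le n^{-\delta}$. Put
\[
v=1-Dg_3,\qquad j=\lfloor(\kappa-\kappa')L/3\rfloor,\qquad u=v\,(1-x/R)^{2j}\in U_M .
\]
The coefficient of $x^0$ in $v$ is exactly one. By (\ref{norms}), $[v]\le n^{o(1)}$, so on $(0,R^+]$
\[
|\A u|\le n^{o(1)}|1-x/R|^{2j-1}x^{-a}e^{Q/2}.
\]

The residual $\ell_0-g_2$ is orthogonal to $\A u$ in the sample. We may replace this sample inner product by the integral over $(0,R]$, at a cost $O(n^{-c})$. For the term $\ell_0\A u$ use (\ref{lin}), and for $g_2\A u$ on $(0,R/2]$ use Lemma \ref{poly}(b). All the sums and integrals over parts of $[R/2,R^+]$ are negligible, because there $|1-x/R|^{2j-1}\le n^{-c}$. Integrating by parts, with $u(R)=0$ and $\alpha>2a$, we obtain
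\begin{align*}
0&=\int_0^R(\ell_0-g_2)(xuf)'\,dx+O(n^{-c})=-\int_0^R(1-Dg_2)uf+O(n^{-c})\\
&=-\|v(1-x/R)^j\|_R^2+O(n^{-c}).
\end{align*}
By Lemma \ref{poly}(a), the coefficients of $x^{-a},\ldots,x^0$ in $v(1-x/R)^j$ are $O(n^{-c})$. The first $a+1$ Taylor coefficients of $(1-x/R)^{-j}$ are at most $L^C$. So the coefficient of $x^0$ in $v$ tends to zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By (\ref{dense}), (\ref{gamma}) and Lemma \ref{one}, $J\to\I$ and
\[
P_n\gamma=\langle\Pi1,\gamma\rangle_n=-\langle\Pi1,\ell\rangle_n+O(n^{-2r+o(1)}).
\]
We first remove the dependence on the first step. By (\ref{ut}) and Lemma \ref{one} at $\theta$,
\[
\|\A_\vt u-\A u\|_n\le|\vt-\theta|\,\|ut\|_n\le n^{-r+o(1)}\|\A u\|_n .
\]
In a basis with $\Omega(\theta)=\mathrm{Id}$, we therefore have $\Omega(\vt)=\mathrm{Id}+O(n^{-r+o(1)})$. In that basis $\bar\Gamma^\top\bar\Gamma\to\I$ and $|\bar\lambda(\theta)|=n^{-r+o(1)}$. The first formula in (\ref{step}) gives
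\begin{equation}\label{lead}
\widehat\theta(\vt)-\theta=J^{-1}\langle\Pi1,\ell\rangle_n+O(n^{-2r+o(1)}),
\end{equation}
where, for the rest of this proof, $J$, $\Pi$ and $V$ are taken at $\theta$. The upper bound $n^{-r+o(1)}$ follows from the Cauchy--Schwarz inequality.

For the lower bound, consider the symmetric statistic
\[
\Sigma_n=n\langle1-\Pi1,\ell_0-\Pi\ell_0\rangle_n=nP_n\ell_0-n\langle\Pi1,\ell_0\rangle_n .
\]
Fix $0<\epsilon<\min(r,1/2-r)$. By (\ref{lead}), it suffices to show that $p_n=\Pr(|\Sigma_n|\le n^{1-r-\epsilon})$ tends to zero.

Let $\Pi_-$ and $\Sigma_-$ be computed from $X_1,\ldots,X_{n-1}$, with the same $V$. Add a point $x$ to this sample. The updating formula for a residual sum of squares, see \cite{BDE}, gives after polarization the new value $\Sigma_-+\Delta(x)$, where
\[
\Delta(x)=\frac{\{1-(\Pi_-1)(x)\}\{\ell_0(x)-(\Pi_-\ell_0)(x)\}}{1+h(x)},\qquad h(x)=\sup_{g\in V\setminus\{0\}}\frac{g(x)^2}{\sum_{i<n}g(X_i)^2}.
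\]
Fix $K$ disjoint closed intervals of positive length in $\{z>0:1-\epsilon<z^q<1\}$. Let $Z_i$ be uniform on the $i$th of them, independently of the sample. Take $R$ for the sample size $n-1$. By (\ref{norms}), $h(RZ_i)\to0$. Since $Z_i^q>1-\epsilon>2r$, Lemma \ref{sat} gives
\[
|\Delta(RZ_i)|=n^{Z_i^q-r+o_P(1)}.
\]
These exponents are separated from each other and exceed $1-r-\epsilon$. So, with probability tending to one, at most one of the $K$ values $\Sigma_-+\Delta(RZ_i)$ has modulus at most $n^{1-r-\epsilon}$.

Let $f_i$ be the density of $RZ_i$. Inserting $RZ_i$ into the sample at a uniformly random position gives a law with likelihood ratio $P_n(f_i/f)$ with respect to an ordinary sample of size $n$. This ratio has mean one and variance at most $n^{-1}\int f_i^2/f$. The variance tends to zero, because $f\ge n^{-1+c}$ on the support of $f_i$. So each of the $K$ values has the law of $\Sigma_n$, up to $o(1)$ in total variation. Hence $Kp_n\le1+o(1)$, and $K$ is arbitrary.
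\end{proof}

The same estimates apply to the iterated and continuously updated estimators of \cite{HHY}.

\begin{corollary}
In cases (ii) and (iii), with probability tending to one, $\Theta_n$ contains no fixed point of $\vt\mapsto\widehat\theta(\vt)$. In case (ii) with $r(\kappa)>1/4$, the same holds for stationary points of $\bar\lambda(\vt)^\top\Omega(\vt)^{-1}\bar\lambda(\vt)$. Thus neither estimator is root-$n$ consistent just above the threshold.
\end{corollary}

\begin{proof}
The first claim holds because (ii) and (iii) were proved uniformly over $\Theta_n$. The criterion in the second claim equals $\max_u\{2P_n\A_\vt u-\|\A_\vt u\|_n^2\}$, and the maximum is attained when $\A_\vt u=\Pi1$. Its gradient is therefore $2P_n\gamma-2\langle\Pi1,ut\rangle_n$. By (\ref{step}), $|P_n\gamma|=n^{-r+o(1)}$. By (\ref{ut}), the other term is at most $n^{1/2-3r+o(1)}$, which is of smaller order when $r>1/4$.
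\end{proof}

\section{Theoretical results: Collapse}

We prove Theorem \ref{main}(iv) and Theorem \ref{any} together. Put $\varphi(x)=x$ and $\eta=\log L/L$ for the former, and $\varphi(x)=\log x$ and $\eta=\log L/L^2$ for the latter. In both cases the hypothesis is $m\sqrt\eta/L\to\infty$.

\begin{lemma}\label{hc}
For large $m$, and every polynomial $P$ of degree at most $3m/4$ with only real roots, the test space contains a function $H(x)P(\varphi(x))$ with $H>0$ and $-2\le D\log H\le n$.
\end{lemma}

\begin{proof}
For consecutive powers take $H=1$. For real exponents, let $N=\deg P+1$. The formula of \cite{HC} and \cite{IZ} states that
\[
\det(e^{\xi_iz_j})_{i,j\le N}=C_N\prod_{i<j}(\xi_j-\xi_i)(z_j-z_i)\int\exp\Big(\sum_{i,j}\xi_iz_j|O_{ij}|^2\Big)dO,
\]
where $C_N>0$ and $dO$ is Haar measure on the $N\times N$ unitary matrices. Let $z_1,\ldots,z_{N-1}$ be the roots of $P$, assumed distinct for now, and put $z_N=\log x$. If $H_0(x)$ denotes the integral, then $H_0(x)P(\log x)$ is a combination of the weights. Repeated roots follow by continuity, since a finite dimensional space is closed. As $\sum_i|O_{iN}|^2=1$, we have $0\le D\log H_0\le n$. The first component of $t$ is one, so $H=H_0/x^2$ has the required properties.
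\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iv) and Theorem \ref{any}]
Take $\vt=\widetilde\theta$ and $\delta=\widetilde\theta-\widehat\theta=J^{-1}P_n\gamma$. Then $\delta^\top J\delta=P_n(\delta^\top\gamma)\le(\delta^\top J\delta)^{1/2}$, so $\delta^\top J\delta\le1$. It suffices to show that the smallest eigenvalue of $J$ exceeds every power of $n$.

Let $x_1>\cdots>x_n$ be the ordered sample and $k=\lfloor\sqrt L\rfloor$. The values $-\log\{1-F(x_i)\}$ are exponential order statistics, whose $i$th spacing is exponential with mean $1/i$. On $[x_{k+1},x_1]$ we have $-D\log(1-F)=(q+o_P(1))L$. So, with probability tending to one,
\[
\log\frac{x_i}{x_{i+1}}\ge L^{-2}\quad(i\le q+1),\qquad\log\frac{x_{q+1}}{x_{k+1}}\ge\frac{c\log L}L,
\]
and also $n^{-C}\le x_n\le1$ and $3\le x_{k+1}<x_1\le L^2$.

Let $h\in\mathbb R^p$ be any unit vector. The polynomial $h^\top t$ has degree at most $q$, and its coefficient vector has norm at least one. By Lagrange interpolation, $|h^\top t(x_i)|\ge L^{-C}$ for some $i\le q+1$. Let $P_0$ be the Chebyshev polynomial of degree $\lfloor m/2\rfloor$ for the interval $[\varphi(x_n),\varphi(x_{k+1})]$. On this interval $|P_0|\le1$ and $|P_0'|\le m^2$, while $P_0(\varphi(x_i))\ge e^{cm\sqrt\eta}$. Apply Lemma \ref{hc} to
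\[
P_1(z)=P_0(z)\prod_{j\le k,\ j\ne i}\{z-\varphi(x_j)\}^2,\qquad P_2(z)=P_1(z)\{z-\varphi(x_i)\}.
\]
Normalize the resulting test functions so that $u_1(x_i)=1$ and $Du_2(x_i)=1$, and put $u=u_1-(\A_\vt u_1)(x_i)\,u_2$. Then $u(x_i)=1$, $u(x_j)=0$ for the other $j\le k$, and $\A_\vt u(x_j)=0$ for all $j\le k$.

The roots of $P_1$ are at distance at least $L^{-2}$ from $\varphi(x_i)$, so $|\A_\vt u_1(x_i)|\le n^C$. For $x\in[x_n,x_{k+1}]$ we have $H(x)/H(x_i)\le(x_i/x)^2\le n^C$. After normalization, the linear factors in $P_1$ and $P_2$ and their derivatives contribute at most $L^{Ck}=n^{o(1)}$. Thus
\[
|u|+|\A_\vt u|\le n^Ce^{-cm\sqrt\eta}\quad\mbox{on }[x_n,x_{k+1}].
\]
It follows that $|P_n(u\,h^\top t)|\ge n^{-2}$. By (\ref{rep}),
\[
h^\top Jh=\|h^\top\gamma\|_n^2\ge\frac{\{P_n(u\,h^\top t)\}^2}{\|\A_\vt u\|_n^2}\ge n^{-C}e^{cm\sqrt\eta},
\]
uniformly in $h$. Since $m\sqrt\eta/L\to\infty$, this exceeds every power of $n$.
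\end{proof}

\section{Discussion}

Combining power weights can make generalized score matching as efficient as maximum likelihood, with a closed form estimator and no normalizing constant. The number of consecutive powers which can be used is logarithmic in $n$. The threshold is reached when the interval carrying the mass of the weighted polynomials reaches the largest observation. The usual standard errors give no warning in regime (ii). There $J\to\I$, so they report the Cram\'er--Rao bound, while the coverage of the Wald ellipsoid tends to zero. The taper of Theorem \ref{taper} avoids the problem and keeps the equations linear in the parameter.

We have used the uncentered matrix $\Omega$. By the Sherman--Morrison formula, centering it multiplies $\widehat\theta-\widetilde\theta$ by the reciprocal of $1-\|\Pi1\|_n^2+(P_n\gamma)^\top J^{-1}P_n\gamma$. This quantity tends to one in cases (i)--(iii), so those conclusions are unchanged.

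Some questions remain open. We have not treated the boundaries between the regimes, and the $o(1)$ terms in the exponents may decay slowly. For irregular exponents we have proved collapse, but have not located the threshold for efficiency. The lower bound in (ii) uses the logarithm in the score for $\alpha$, so the threshold may differ when $\alpha$ is known. Multivariate models, and families which are not exponential, such as the Weibull with unknown shape, are not covered.

\end{document}
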